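\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Autonomous Navigation with Convergence and Arrival Time Guarantees in Obliviously Changing Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article treats setpoint stabilization with obstacle avoidance in bounded 2D environments that keep changing forever. Dahlin and Karayiannidis proved convergence for scenes that become static and can be reshaped into a disjoint star world. Both conditions are removed here by a controller that follows the currently shortest route and pauses at random. The robot must be able to stop and must have a local setpoint controller with a uniform settling time $\tau$. Obstacles may have any shape and may change arbitrarily at each sampling instant, provided that they do not move onto the robot and that their measured schedule is oblivious, i.e., independent of the robot's random choices. The robot then avoids collisions, and it converges almost surely unless it is cut off for good at the design clearance $\bar\rho$. Before it arrives within $2\bar\rho/5$ of the goal, the expected total time during which it has a route of clearance $\bar\rho$ is at most $50\tau|\W|/\bar\rho^2$, where $|\W|$ is the workspace area. A family of halls with doors shows that the linear growth in area is optimal, and that neither randomization nor obliviousness can be dropped. The proof rests on an exact result: on oblivious sequences of directed graphs with $n+1$ vertices, in each of which every vertex has a path to the goal, the optimal worst-case expected online arrival time is $2n-1$.
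\end{abstract}

\section{Introduction}
A mobile robot that is sent to a goal should get there without collision, even if its surroundings change on the way. Safety can be enforced one sampling period at a time, but convergence cannot. A route may close before the robot has used it, and a robot that always turns to the best current route may travel back and forth indefinitely. Dahlin and Karayiannidis \cite{dk} illustrate the difficulty by a room with two gaps that open and close in turn. Their convergence theorem \cite[Thm.~3]{dk} is accordingly restricted to scenes that become static. It also requires the inflated obstacles to be equivalent to a \emph{disjoint star world} (DSW), and it gives no arrival time. In this work we show that suitably randomized pauses make both restrictions unnecessary, as long as the changes are not scheduled in response to the robot. If a route is always available, the expected arrival time is linear in the area of the workspace.

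\subsection{Related Work}
Navigation functions \cite{rk} and modulated dynamical systems \cite{hbs} give almost global convergence among disjoint starshaped obstacles, and the reshaping method of \cite{star} brings many intersecting scenes into this form. The restrictions on shape have since been lifted by hybrid feedback \cite{spt} and by Model Predictive Control (MPC) with artificial references \cite{ska,kohler,lorenzen}. The convergence theorems in these four works concern fixed obstacles, and \cite{lorenzen} names the dynamic case as an open question. For moving and deforming obstacles, global guarantees exist when the robot is fast enough and the obstacles stay apart \cite{mhs}. Passages that close are not covered.

Changing passages are studied in the theory of dynamic graphs. If every graph in a sequence on $n+1$ vertices is connected, a traveller who knows the future reaches any vertex in $n$ steps \cite{ehk}. Deterministic travellers without this knowledge can be blocked forever, a standard source of impossibility results \cite{gfms}. On oblivious sequences the simple random walk may need exponential time \cite{akl}. The hitting time is $O(n^2)$ for the lazy walk on regular graphs \cite{sz} and for the lazy Metropolis walk on all connected undirected graphs \cite{ss}. A quadratic bound was also obtained recently for search in dynamic rings \cite{aml}. These strategies use local information only. We use the whole current map, as \cite{dk} does, and obtain a linear bound. We also allow directed and disconnected graphs. This is needed for a robot, whose manoeuvres take several sampling periods and can be interrupted halfway.

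Several ingredients come from earlier work. Keeping a walker uniformly distributed on a random set is the duality of Diaconis and Fill \cite{df}, in the evolving set form of Morris and Peres \cite{mp}. It was applied to changing graphs in \cite{pss}. Transition probabilities built from subtree sizes appear in the design of rapidly mixing chains \cite{otz}. Our new step is to choose the transition law as a function of the evolving set, in such a way that one quadratic potential accounts for every step at which the goal is reachable. The chaining of local controllers follows \cite{brk}. The robot model, the backup controller and the two safety assumptions are those of \cite{dk}.

\subsection{Contribution}
We replace the reference generation of \cite{dk} by a randomized scheduler of local setpoints. In comparison with \cite{dk}, we require a bounded region and a uniform settling time, and convergence holds with probability one. The main contributions are:
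\begin{itemize}
\item An online strategy for oblivious sequences of directed graphs that spends, in expectation, at most $2n-1$ steps at which the goal is reachable. No online strategy guarantees less (Theorem~\ref{thm:graph}).
\item A collision-free control scheme for obstacles of any shape on an oblivious schedule that need never settle. It converges almost surely unless the robot is cut off for good, and its time bound is linear in the area (Theorems~\ref{thm:safe} and~\ref{thm:main}).
\item A family of scenes, including a room with two gaps, where the dependence on area is optimal and every deterministic controller fails on some schedule (Theorem~\ref{thm:limits}).
\end{itemize}

\section{Preliminaries}
\subsection{Notation}
We write $\B[q,\rho]$ for the closed disk with center $q$ and radius $\rho$, and $l[q,q']$ for a line segment. The symbol $|\cdot|$ denotes the cardinality of a finite set and the area of a region. A point $q$ has \emph{clearance} $\bar\rho$ in a set $\Omega$ if $\B[q,\bar\rho]\subset\Omega$. The sampling instants are $t_k=k\Delta t$, and \emph{period} $k$ is $[t_k,t_{k+1})$.

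\subsection{Changing Graphs}
Let $V$ consist of a goal vertex $g$ and $n\ge1$ other vertices, and let $G_0,G_1,\dots$ be directed graphs on $V$. A token starts at $v_0\neq g$. At step $k$ it either stays or follows one arc of $G_k$. It stops at the arrival step $T=\inf\{k:v_k=g\}$. An \emph{online strategy} selects $v_{k+1}$ using $G_0,\dots,G_k$ and its own random draws. The sequence is \emph{oblivious} if it is fixed in advance, although unknown to the strategy. Random sequences that are independent of the draws reduce to this case by conditioning.

\section{Problem Formulation}
The robot is described by
\begin{equation}\label{eq:robot}
\dot x=f(x,u),\qquad p=h(x),
\end{equation}
with state $x\in\mathcal X$, input $u\in\mathcal U$ and position $p\in\mathbb R^2$. Its speed is at most $w^{\max}$. As in \cite{dk}, there is a stop input $u'\in\mathcal U$ with $f(x,u')=0$ for all $x$. We fix a bounded measurable region $\W\subset\mathbb R^2$, a goal $p^g$ and a design clearance $\bar\rho>0$, and set
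\begin{equation}
\delta=\bar\rho/5,\qquad \rho=2\delta .
\end{equation}

The free set $\F(t)$ is restricted by two kinds of obstacles. \emph{General obstacles} have arbitrary shape and motion. At $t_k$ the controller measures a set $\Omega_k\subset\W$ which they leave free. No relation between $\Omega_k$ and $\Omega_{k+1}$ is assumed.

In addition, there may be finitely many \emph{doors}, which are fixed compact sets that wait for the robot to pass. At $t_k$ the controller reads the collection $C_k$ of doors that are ordered shut. A door is \emph{held} at $k\ge1$ if it was open in period $k-1$ and is within distance $2\rho$ of $p(t_k)$. No door is held at $k=0$. A door is shut in period $k$ if it is ordered shut and not held, and it is open otherwise. The free set satisfies
\begin{equation}\label{eq:free}
\F(t_k)\supset\Omega_k\setminus\bigcup\{\text{doors shut in period }k\}.
\end{equation}
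We call $(\Omega_k,C_k)_{k\ge0}$ the \emph{schedule}, and write $\Omega_k^\circ$ for $\Omega_k$ with the doors in $C_k$ removed. We suppose that $p(t_0)\in\F(t_0)$, that $p(t_0)$ and $p^g$ have clearance $\bar\rho$ in $\W$, and that $\B[p(t_0),\bar\rho]$ meets no door.

\begin{remark}
The set $\Omega_k$ need not contain the robot. If obstacles have planned regions but give way to a robot standing inside them, then $\Omega_k$ is the complement of the planned regions, and it is these regions that must be measured. Within them, the obstacles may react to the robot.
\end{remark}

\begin{problem}[Setpoint stabilization in a changing environment]
Using the schedule only up to the present, compute $u(t)\in\mathcal U$ such that $p(t)\in\F(t)$ for all $t$, and such that $p(t)\to p^g$ unless the robot is permanently separated from the goal. Bound the time to arrival.
\end{problem}

\section{Guaranteed Arrival on Changing Graphs}\label{sec:graph}
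We first solve the discrete problem. Besides its vertex $v$, the token stores a set $S\subset V\setminus\{g\}$ containing $v$, starting from $S_0=\{v_0\}$. The strategy keeps $v$ uniformly distributed on $S$.

Given the current graph $G$, let $A$ be the set of vertices in $S$ that have a path to $V\setminus S$. For $y\in A$, let $\pi(y)$ be the next vertex on a shortest path to $g$ if such a path exists. Otherwise, let it be the next vertex on a shortest path to $V\setminus S$. Ties are broken by a fixed order of $V$. Applying $\pi$ does not change which of the two cases holds, and it lowers the corresponding distance. Hence the orbit of any $y\in A$ stays in $A$ until it reaches a vertex outside $S$, called its \emph{root}.

For a root $z$, let $H_z\subset A$ be the set of vertices with that root, and define
\begin{equation}
a_z=|H_z|,\qquad
b_z=\begin{cases}a_z+1,& z\neq g,\\ a_z,& z=g.\end{cases}
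\end{equation}
The arcs $y\to\pi(y)$ make $H_z\cup\{z\}$ a tree. Let $d(y)$ be the number of vertices in the subtree of $y\in H_z$, including $y$. One step of the strategy is given in Algorithm~\ref{alg:step}, where all draws are independent.

\begin{algorithm}[ht]
\caption{Randomized pausing}\label{alg:step}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$G$, $v$, $S$}
\Output{$v^+$, $S^+$}
Compute $A$, $\pi$, $d$ and the trees $H_z$\;
$v^+\gets v$\;
\ForEach{\textnormal{root} $z$}{
\eIf{$v\in H_z$}{
Keep $z$\;
With probability $d(v)/b_z$, set $v^+\gets\pi(v)$\;
}{
Drop $z$ with probability $1/b_z$, else keep it\;
}}
$S^+\gets\big(S\setminus\bigcup_{z\text{ dropped}}H_z\big)\cup\{z\neq g: z\text{ kept}\}$\;
\end{algorithm}

By construction, $v^+\in S^+\cup\{g\}$. We call step $k$ \emph{active} if $k<T$ and $v_k\in A_k$, and let $K$ be the number of active steps. The token moves only at active steps. Since $g\notin S_k$, every step $k<T$ at which $G_k$ contains a path from $v_k$ to $g$ is active.

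\begin{theorem}[Optimal arrival]\label{thm:graph}
For every oblivious sequence of directed graphs and every $v_0\ne g$, Algorithm~\ref{alg:step} satisfies:
\begin{enumerate}[label=\roman*)]
\item $\E[K]\le 2n-1$. More generally, $\E[K]\le2\nu-1$ if $|S_k|\le\nu$ for all $k<T$ on every run.
\item Almost surely, $T<\infty$ or $A_k=\emptyset$ for all large $k$.
\end{enumerate}
Conversely, for every online strategy there is an oblivious sequence of connected undirected graphs with $\E[T]\ge2n-1$.
\end{theorem}
\textit{Proof:} See Appendix A.

If every vertex always has a path to $g$, then $K=T$. The optimal worst-case expected arrival time on such sequences is therefore exactly $2n-1$. As an illustration, start at the far end of a fixed path. For $n-1$ steps, $S$ grows by one vertex per step. Each later step ends at $g$ with probability $1/n$ and otherwise leaves the token uniformly distributed. From then on, reordering the path cannot slow the token down.

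\begin{remark}
Exponential tails are obtained by resetting $S$ to $\{v\}$ after every $4n$ active steps. Given the past, each cycle is a new run on a fixed sequence, so by Markov's inequality it is completed with probability less than $1/2$. Thus $\Prob(K>4nj)\le2^{-j}$ for $j\in\mathbb N$.
\end{remark}

\section{Setpoint Stabilization with Obstacle Avoidance}
The control scheme has three components. A local controller moves the robot inside a disk (Section~\ref{sec:sbc}), and a roadmap specifies which disks can follow each other (Section~\ref{sec:roadmap}). A directed graph records how far the current manoeuvre has progressed (Section~\ref{sec:snapshot}). Section~\ref{sec:scheme} applies Algorithm~\ref{alg:step} to this graph and states the guarantees.

\subsection{Stabilizing Backup Controller}\label{sec:sbc}
We use the stabilizing backup controller (SBC) of \cite{dk}, with a bound on its settling time.

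\begin{definition}[Uniform SBC]\label{def:sbc}
A feedback $\kappa:\mathcal X\times\mathbb R^2\to\mathcal U$ is a uniform SBC with settling time $\tau=m\Delta t$, $m\in\mathbb N^+$, if the following holds whenever $\|p(0)-r\|\le\rho$. System \eqref{eq:robot} with $u=\kappa(x,r)$ has a unique solution in $\mathcal X$ for $t\geq0$, the error $\|p(t)-r\|$ is nonincreasing and tends to zero, and $\|p(\tau)-r\|\le\rho/2$.
\end{definition}

Any SBC whose error obeys a class-$\mathcal{KL}$ estimate is uniform.

\textbf{Unicycle example:} Let $e=\|p-r\|$, and let $\alpha\in(-\pi,\pi]$ be the bearing of $r$ relative to the heading. The SBC in \cite{dk} has linear velocity $k_1e\cos\alpha$ and angular velocity $k_2\alpha$, which gives
\[
\dot e=-k_1e\cos^2\alpha,\qquad \dot\alpha=k_1\sin\alpha\cos\alpha-k_2\alpha .
\]
If $k_2>k_1$, as for the gains used there, then $|\alpha(t)|\le\pi\exp(-(k_2-k_1)t)$. Since $\cos^2\alpha\ge1-\alpha^2$, any $\tau\ge\frac{\ln2}{k_1}+\frac{\pi^2}{2(k_2-k_1)}$ is sufficient.

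\subsection{Roadmap}\label{sec:roadmap}
The \emph{setpoints} are the points $r\in p^g+\delta\mathbb Z^2$ whose disk $\B_r=\B[r,\rho]$ lies in $\W$. The squares of side $\delta$ centered at them lie in $\W$ and have disjoint interiors. Their number therefore satisfies
\begin{equation}\label{eq:N}
N\le|\W|/\delta^2=25|\W|/\bar\rho^2 .
\end{equation}
A \emph{link} $r\to r'$ joins two setpoints at distance $\delta$. It is \emph{usable at $k$} if $\B_r\cup\B_{r'}\subset\Omega_k$ and every door in $C_k$ that meets $\B_{r'}$ also meets $\B_r$. The robot may thus finish passing a door that has been ordered shut, but it may not begin to pass one.

\begin{definition}[Connected setpoint]
A setpoint $r$ is \emph{connected at $k$} if a chain of links, all usable at $k$, leads from $r$ to $p^g$. It is \emph{connected over time} if there is a chain from $r$ to $p^g$ in which each link is usable at infinitely many $k$. For $r=p^g$, the chain is taken to be the loop $p^g\to p^g$, which is usable when $\B_{p^g}\subset\Omega_k$.
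\end{definition}

The second notion covers airlocks, where no complete route is ever open. Both notions follow from conditions on curves.

\begin{lemma}[Routes give chains]\label{lem:chain}
Let $r$ be a setpoint, and let $\gamma$ be a curve from a point of $\B_r$ to $p^g$. If every point of $\gamma$ has clearance $\bar\rho$ in $\Omega_k^\circ$, then $r$ is connected at $k$. If each point of $\gamma$ has clearance $\bar\rho$ in $\Omega_k^\circ$ for infinitely many $k$, which may depend on the point, then $r$ is connected over time.
\end{lemma}
\textit{Proof:} See Appendix B.

\subsection{Snapshot Graph}\label{sec:snapshot}
The vertices are $g=(p^g,0)$ and the pairs $(r,i)$ with $r\neq p^g$ a setpoint and $0\le i<m$. Hence $n=m(N-1)$. The counter $i$ is the number of periods for which $\kappa(\cdot,r)$ has been applied. The graph $G_k$ has the arcs
\begin{equation}\label{eq:arcs}
\begin{aligned}
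(r,i)&\to(r,i+1) &&\text{if }i<m-1,\ \B_r\subset\Omega_k,\\
(r,m-1)&\to(r',0) &&\text{if }r\to r'\text{ is usable at }k,
\end{aligned}
\end{equation}
for $r\ne p^g$. Each arc takes one period. The stop input freezes the state, so an interrupted manoeuvre can be resumed. The scene may therefore change much faster than the robot settles.

\subsection{Motion Control Scheme}\label{sec:scheme}
Algorithm~\ref{alg:control} is executed at each sampling instant. The \emph{current setpoint} $r_k$ is the first component of $v_k$, and $r_0$ is a lattice point nearest to $p(t_0)$. If $r_0=p^g$, we put $T=0$. The main work per period is two breadth-first searches, taking $O(mN)$ operations.

\begin{algorithm}[ht]
\caption{Setpoint control scheme}\label{alg:control}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}\SetKwInOut{Init}{Init}
\Input{$\Omega_k$, $C_k$}
\Output{Control law for period $k$}
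\Init{$v_0\gets(r_0,0)$, $S_0\gets\{v_0\}$}
\eIf{$v_k\neq g$}{
Form $G_k$ by \eqref{eq:arcs}\;
Compute $v_{k+1},S_{k+1}$ by Algorithm~\ref{alg:step}\;
Apply $\kappa(\cdot,r_k)$ if $v_{k+1}\neq v_k$, else apply $u'$\;
}{
$v_{k+1}\gets g$\;
Apply $\kappa(\cdot,p^g)$ if $\B_{p^g}\subset\Omega_k$, else apply $u'$\;
}
\end{algorithm}

Collision avoidance uses Assumptions 1 and 2 of \cite{dk}.

\begin{assumption}\label{ass:const}
The free set changes only at sampling instants: $\F(t)=\F(t_k)$ throughout period $k$.
\end{assumption}
\begin{assumption}\label{ass:yield}
No obstacle lands on the robot: if $p(t_{k+1})\in\F(t_k)$, then $p(t_{k+1})\in\F(t_{k+1})$.
\end{assumption}

\begin{theorem}[Collision avoidance]\label{thm:safe}
Let the robot \eqref{eq:robot} follow Algorithm~\ref{alg:control} with a uniform SBC. On every run, $p(t)\in\B_{r_k}$ for $t\in[t_k,t_{k+1}]$. In particular, $\|p(t)-p^g\|\le\rho$ from the arrival time $t_T$ on. If Assumptions~\ref{ass:const} and~\ref{ass:yield} hold, then $p(t)\in\F(t)$ for all $t\ge t_0$.
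\end{theorem}
\textit{Proof:} See Appendix C.

For convergence, the following assumption takes the place of an eventually static, DSW equivalent scene.

\begin{assumption}\label{ass:obl}
The schedule $(\Omega_k,C_k)_{k\ge0}$ is oblivious.
\end{assumption}

Call period $k$ \emph{open} if $r_k$ is connected at $k$. By Theorem~\ref{thm:safe} and Lemma~\ref{lem:chain}, this is the case whenever a curve of clearance $\bar\rho$ in $\Omega_k^\circ$ joins $p(t_k)$ to $p^g$. The goal may be blocked for arbitrarily long, so in general it is the time spent in open periods that can be bounded.

\begin{theorem}[Convergence to goal]\label{thm:main}
Let the robot \eqref{eq:robot} follow Algorithm~\ref{alg:control} with a uniform SBC of settling time $\tau$, and let Assumption~\ref{ass:obl} hold.
\begin{enumerate}[label=\roman*)]
\item The expected total duration of the open periods before $t_T$ is at most
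\begin{equation}\label{eq:bound}
2N\tau\le 50\,\tau|\W|/\bar\rho^{2}.
\end{equation}
\item Almost surely, $p(t)\to p^g$ or the robot is cut off for good. The latter means that, for all large $k$, it is at rest and $r_k$ is neither connected at $k$ nor connected over time.
\item Call a setpoint reachable if it is $r_0$ or can be reached from $r_0$ along links that are each usable at some instant. Suppose that every reachable setpoint is connected at least once in any $B$ consecutive instants. Then $p(t)\to p^g$ almost surely, and $\E[t_T]\le50B\tau|\W|/\bar\rho^2$.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Appendix D.

The bound \eqref{eq:bound} does not depend on the number, shapes or speeds of the obstacles, or on the number of changes. By ii), the robot converges almost surely on the runs with infinitely many open periods, however sparse these are. The second alternative in ii) cannot be excluded, since obstacles may enclose the robot forever. It also occurs if an obstacle parks permanently in the current disk. The hypothesis of iii) concerns the schedule alone.

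For scenes that do settle, obliviousness is not needed.

\begin{proposition}[Scenes that become static]\label{prop:static}
In the setting of Theorem~\ref{thm:main}, drop Assumption~\ref{ass:obl} and let $(\Omega_k,C_k)$ depend on the run up to $t_k$. Almost surely, if the schedule is constant from some $k^s$ on and period $k^s$ is open, then $p(t)\to p^g$. If the schedule is constant from the start and a usable chain of $\ell$ links leads from $r_0$ to $p^g$, then $\E[t_T]\le2\ell\tau$.
\end{proposition}
\textit{Proof:} See Appendix E.

\begin{remark}
Theorem 3 of \cite{dk} takes $k^s=0$ and allows $p(t_0)$ anywhere in a free disk $\B[q,\bar\rho]$. Its proof follows a curve of clearance $\bar\rho$ from $q$ to $p^g$. Applying its SBC towards $q$ until the error is at most $\bar\rho/2$ is safe, and it gives a route of clearance $\bar\rho/2$ from the robot to the goal. Proposition~\ref{prop:static} then applies with design clearance $\bar\rho/2$ and any $\W$ containing the $\bar\rho/2$-neighborhood of that route. For a uniform SBC, the conclusion of \cite{dk} is thus recovered almost surely from the existence of the curve alone.
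\end{remark}

\section{Fundamental Limits}
We examine the scheme analytically on a family of halls. Let $M\ge2$, $L=12\rho$ and $\W=[0,ML]^2$. For $i=1,\dots,M-1$, a horizontal wall of zero thickness crosses $\W$ at height $iL$. For each column $c=1,\dots,M$, it contains a door, namely the segment of length $4\rho$ centered at $((c-\frac12)L,iL)$. The set $\Omega_k$ is $\W$ without the fixed wall parts, and \eqref{eq:free} holds with equality. The robot starts at $(\frac L2,\frac L2)$, and $p^g=(\frac L2,(M-\frac12)L)$.

At instant $k$, all doors outside one column $c_k$ are ordered shut. The free set is then connected at all times, and every snapshot contains a route from start to goal of length less than $3\sqrt{|\W|}$. The case $M=2$ is a room with two gaps.

\begin{theorem}[Optimality]\label{thm:limits}
In these halls, let $w^{\max}\Delta t\le\rho$.
\begin{enumerate}[label=\roman*)]
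\item For every oblivious sequence $(c_k)$, Algorithm~\ref{alg:control} with a uniform SBC is collision-free and converges almost surely, with $\E[t_T]\le50\tau|\W|/\bar\rho^2$.
\item For every causal collision-free controller, randomized or not, there is an oblivious sequence for which the expected time to come within $\rho$ of $p^g$ is at least $|\W|/(500\,\bar\rho\, w^{\max})$.
\item There is a rule for choosing $c_k$ from $p(t_k)$ under which no collision-free controller crosses the first wall. Hence every deterministic one fails on some oblivious sequence.
\end{enumerate}
\end{theorem}
\textit{Proof:} See Appendix F.

For a given robot and clearance, the optimal worst-case expected time in these halls is thus linear in $|\W|$. If $\tau=O(\bar\rho/w^{\max})$, the two bounds also agree in their dependence on $\bar\rho$ and $w^{\max}$. This holds for a single integrator. It also holds for a unicycle that turns on the spot and then drives straight, provided its turning rate is at least of order $w^{\max}/\bar\rho$.

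\section{Conclusion}
A control scheme was presented for bounded environments whose obstacles have arbitrary shapes and follow an oblivious schedule that need never settle. Under the stated assumptions it avoids collisions and converges almost surely unless the robot is cut off for good. The expected open time before arrival is linear in the area, and the underlying graph strategy is exactly optimal in the worst case.

The scheme needs the whole current map and a robot that can stop at once, and it produces stop-and-go motion. The geometric constants have not been optimized, and no simulations are reported. It remains open here whether a linear bound is possible with a limited sensing range.

\section*{Appendix}
\noindent\textsl{A. Proof of Theorem \ref{thm:graph}}

\textit{Step 1 (one transition):} Fix $G$ and $S$, put $s=|S|$, and let $v$ be uniform on $S$. Let $\sigma$ denote the list of keep and drop decisions, and let $S^\sigma$ be the resulting set. Let $Q$ be the auxiliary law under which \emph{every} root $z$ is dropped independently with probability $1/b_z$. We claim that, for $y\ne g$,
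\begin{equation}\label{eq:link}
\Prob(\sigma,\ v^+=y)=\frac{Q(\sigma)}{s}\,\mathbf 1\{y\in S^\sigma\}.
\end{equation}
Both sides vanish if $y\notin S^\sigma$. If $y\in S\setminus A$, then $v^+=y$ exactly when $v=y$. In that case the decisions have law $Q$, so \eqref{eq:link} holds.

Otherwise $y\in H_z\cup\{z\}$ for a root $z$ kept in $\sigma$. If $y\in H_z$, the values of $d$ at its children sum to $d(y)-1$. Hence
\[
s\,\Prob(v^+=y)=1-\frac{d(y)}{b_z}+\frac{d(y)-1}{b_z}=1-\frac1{b_z}.
\]
If $y=z\neq g$, they sum to $a_z$, and again $s\,\Prob(v^+=y)=a_z/b_z=1-1/b_z$. In both cases $v^+=y$ implies $v\in H_z$. Then $z$ is kept, and the other roots are decided independently as under $Q$. Since $1-1/b_z$ is the factor of $Q(\sigma)$ belonging to $z$, this proves \eqref{eq:link}.

\textit{Step 2 (uniformity):} The right side of \eqref{eq:link} is constant on $S^\sigma$. Summing over all $\sigma$ that give the same set shows that $v^+$ is uniform on $S^+$, given $S^+$ and $v^+\ne g$. The graphs are fixed in advance. By induction, $v_k$ is therefore uniform on $S_k$, given $T>k$ and $S_0,\dots,S_k$.

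\textit{Step 3 (potential):} Under $Q$, we have $|S^\sigma|=s+\sum_z\xi_z$ with independent $\xi_z$. For $z\neq g$, $\xi_z$ equals $-a_z$ with probability $1/(a_z+1)$ and $1$ otherwise. It has mean $0$ and variance $a_z$. For $z=g$, it equals $-a_g$ with probability $1/a_g$ and $0$ otherwise. It has mean $-1$ and variance $a_g-1$.

Let $\chi=1$ if $g$ is a root and $\chi=0$ otherwise. Then $|S^\sigma|$ has mean $s-\chi$ and variance $|A|-\chi$, so
\[
\E_Q\big[|S^\sigma|(2\nu-|S^\sigma|)\big]=s(2\nu-s)-|A|-2\chi(\nu-s).
\]
For $s\le\nu$, this identity and \eqref{eq:link} give
\begin{equation}\label{eq:drift}
\E\big[(2\nu-|S^+|)\mathbf 1\{v^+\neq g\}\big]\le 2\nu-s-\frac{|A|}{s}.
\end{equation}
The last fraction is $\Prob(v\in A)$. Define $\Phi_k=2\nu-|S_k|$ for $k<T$, and $\Phi_k=0$ otherwise. Step 2 and \eqref{eq:drift} yield
\[
\Prob(\text{step $k$ is active})\le\E[\Phi_k]-\E[\Phi_{k+1}].
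\]
Since $\Phi_k\ge0$ and $\Phi_0=2\nu-1$, summing over $k$ gives $\E[K]\le2\nu-1$. The choice $\nu=n$ is always allowed, which proves i).

\textit{Step 4 (part ii):} By Step 2,
\[
\Prob(T>k,\ A_k\neq\emptyset)\le n\,\Prob(\text{step $k$ is active}).
\]
These probabilities sum to at most $n(2n-1)$. The Borel--Cantelli lemma proves ii).

\textit{Step 5 (lower bound):} Fix an online strategy. For $k\le n-2$, let $G_k$ be one fixed Hamiltonian path with ends $v_0$ and $g$. It has $n$ edges, so $T>n-1$.

For $k\ge n-1$, the graphs already chosen determine the law of $v_k$. Pick $y\neq g$ minimizing $\Prob(v_k=y)$, and let $G_k$ be a Hamiltonian path in which $y$ is the only neighbor of $g$. This construction does not use the realized draws, so the sequence is oblivious. Moreover,
\[
\Prob(T=k+1)\le\Prob(v_k=y)\le\Prob(T>k)/n .
\]
It follows that
\[
\E[T]=\sum_{k\ge0}\Prob(T>k)\ge n-1+\sum_{j\ge0}\Big(1-\frac1n\Big)^j=2n-1 .
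\]

\medskip\noindent\textsl{B. Proof of Lemma \ref{lem:chain}}

If $r=p^g$, the claims follow from $\B_{p^g}\subset\B[p^g,\bar\rho]$. Otherwise, let $q_0$ be the initial point of $\gamma$, and put $\Gamma=l[r,q_0]\cup\gamma$. Consider the finitely many closed squares of side $\delta$, centered at lattice points, that meet $\Gamma$. Divide them into classes connected through common sides. All squares containing a given point of $\Gamma$ belong to one class. The classes therefore split $\Gamma$ into disjoint closed sets. As $\Gamma$ is connected, there is only one class. Hence a chain of side-adjacent squares meeting $\Gamma$ leads from $r$ to $p^g$.

Take two consecutive centers $r',r''$. If one of their squares contains a point $q$ of $\gamma$, both centers are within $\delta+\delta/\sqrt2$ of $q$. Otherwise both squares meet $l[r,q_0]$, and both centers are within $2\delta+\delta/\sqrt2$ of $q=q_0$. These distances are less than $3\delta$, and $\rho=2\delta$. Thus
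\[
\B_{r'}\cup\B_{r''}\subset\B[q,\bar\rho]\quad\text{for some }q\in\gamma .
\]
Whenever $q$ has clearance $\bar\rho$ in $\Omega_k^\circ$, both disks lie in $\Omega_k\subset\W$ and miss the doors in $C_k$. Then $r'\to r''$ is a link usable at $k$. Both claims follow.

\medskip\noindent\textsl{C. Proof of Theorem \ref{thm:safe}}

\textit{Step 1 (position):} We show by induction that $p(t_k)\in\B_{r_k}$ and that, if $v_k=(r_k,i)\neq g$, applying $\kappa(\cdot,r_k)$ from $x(t_k)$ for time $(m-i)\Delta t$ ends within $\rho/2$ of $r_k$. At $k=0$ this follows from Definition~\ref{def:sbc}. A pause changes neither the state nor the vertex. Applying $\kappa(\cdot,r_k)$ keeps the robot in $\B_{r_k}$ for the whole period, because the error is nonincreasing. This preserves the claim at $g$ and along arcs of the first kind in \eqref{eq:arcs}. After an arc of the second kind,
\[
\|p(t_{k+1})-r_{k+1}\|\le\rho/2+\delta=\rho,
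\]
so Definition~\ref{def:sbc} gives the claim for $(r_{k+1},0)$.

\textit{Step 2 (doors):} We show that every door meeting $\B_{r_k}$ is open in period $k$. For $k=0$ there is no such door, since $\B_{r_0}\subset\B[p(t_0),\bar\rho]$. Let $k\ge1$. If the door meets $\B_{r_{k-1}}$, it was open in period $k-1$ by induction. If it does not, then the link $r_{k-1}\to r_k$ was usable at $k-1$, so the door was not in $C_{k-1}$ and was again open. By Step 1 it is within $2\rho$ of $p(t_k)$. It is therefore held at $k$.

\textit{Step 3 (safety):} Suppose $p(t_k)\in\F(t_k)$. If $u'$ is applied, the robot stays at this point. If $\kappa$ is applied, then $\B_{r_k}\subset\Omega_k$, and Step 2 and \eqref{eq:free} give $\B_{r_k}\subset\F(t_k)$. In both cases $p(t)\in\F(t_k)$ on $[t_k,t_{k+1}]$. Assumptions~\ref{ass:const} and~\ref{ass:yield} give $p(t)\in\F(t)$ on this interval, and induction completes the proof.

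\medskip\noindent\textsl{D. Proof of Theorem \ref{thm:main}}

The graph $G_k$ depends only on $(\Omega_k,C_k)$, and not on which doors are held. By Assumption~\ref{ass:obl} the graph sequence is oblivious. Theorem~\ref{thm:graph} therefore applies, unless $T=0$, in which case $K=0$. In either case,
\begin{equation}\label{eq:K}
\Delta t\,\E[K]\le2n\Delta t\le2N\tau .
\end{equation}

A link $r\to r'$ with $r\neq p^g$ that is usable at $k$ provides all the arcs $(r,0)\to\dots\to(r,m-1)\to(r',0)$ in $G_k$. Thus, if $r$ is connected at $k$, each vertex $(r,i)$ has a path to $g$ in $G_k$. If $r$ is connected over time, each $(r,i)$ has a path to $g$ whose arcs each occur in infinitely many graphs.

\textit{Part i):} Every open period $k<T$ is an active step. The bound follows from \eqref{eq:K} and \eqref{eq:N}.

\textit{Part ii):} Suppose first that $T<\infty$. If $\B_{p^g}\subset\Omega_k$ for infinitely many $k$, then $\kappa(\cdot,p^g)$ is applied for an infinite total time. Deleting the pauses after $t_T$ leaves one closed-loop solution, so $p(t)\to p^g$. Otherwise the robot is eventually at rest, and for all large $k$ its setpoint $p^g$ is connected in neither sense.

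Suppose next that $T=\infty$. By Theorem~\ref{thm:graph}, almost surely there is a $k'$ with $A_k=\emptyset$ for all $k\ge k'$. From $k'$ on, $v_k$ and $S_k$ are constant, the robot is at rest, and no arc of $G_k$ leaves $S_{k'}$. Every path from $v_{k'}$ to $g$ must leave $S_{k'}$. Hence $r_{k'}$ is not connected at any $k\ge k'$, and it is not connected over time.

\textit{Part iii):} The current setpoint is always reachable. Divide the steps into consecutive blocks of length $B$. If a block starts before $T$ and has no active step, the vertex is constant throughout it. Its setpoint is connected at some step of the block, and that step is active, a contradiction. Hence $T\le BK$. Now \eqref{eq:K} and \eqref{eq:N} give the time bound, and $T<\infty$ almost surely. Since $r_0$ is connected infinitely often, $\B_{p^g}\subset\Omega_k$ infinitely often. Convergence follows as in part ii).

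\medskip\noindent\textsl{E. Proof of Proposition \ref{prop:static}}

Given the past and the current graph, the token moves at an active step with probability at least $1/(n+1)$. By the conditional Borel--Cantelli lemma, it is almost surely impossible to have infinitely many active steps but finitely many moves.

Consider a run on which the schedule is constant from $k^s$ on and period $k^s$ is open. If $T=\infty$, then $v_{k^s}$ has a path to $g$, and each later move lowers the distance to $g$ by one. All steps from $k^s$ on are then active, with at most $n$ moves. Such runs have probability zero. If $T<\infty$, convergence follows as in Appendix D, since $\B_{p^g}\subset\Omega_k$ for all $k\ge k^s$.

For the second claim, let $r_0\neq p^g$. The graph is fixed, and on the vertices with a path to $g$ the map $\pi$ does not depend on $S$. Thus $S_k$ stays on one shortest path from $v_0$ to $g$, which has at most $m\ell$ vertices other than $g$. Every step before $T$ is active. Theorem~\ref{thm:graph} with $\nu=m\ell$ gives $\E[t_T]\le2\ell\tau$.

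\medskip\noindent\textsl{F. Proof of Theorem \ref{thm:limits}}

\textit{Step 1 (part i):} The door rule implies Assumptions~\ref{ass:const} and~\ref{ass:yield}. The midlines of the horizontal strips and the center lines of the columns are lattice lines, since $L=24\delta$. From a reachable setpoint, go vertically to a nearest midline. The distance to each point of the nearest wall increases, and the other walls stay at least $6\rho$ away; in the bottom and top strips the boundary of $\W$ counts as a wall. The disks therefore stay in $\Omega_k$ and meet no new door. Continue along the midline to column $c_k$, up its center line, and along the top midline to $p^g$. All these links are usable at $k$. Theorems~\ref{thm:safe} and~\ref{thm:main}, with $B=1$, prove i).

\textit{Step 2 (crossing a wall):} To cross a wall, the robot must be on an open door during some period $k$. We claim that there is a $j\le k$ such that this door is in column $c_j$ and the robot is within $2\rho$ of it at some time in $[t_j,t_{j+1}]$. If the door is in column $c_k$, take $j=k$. Otherwise it is held at $k$, so it was open in period $k-1$. No door is held at $0$. Going backwards, we therefore find a $j$ such that the door is in column $c_j$ and is held at $j+1$. It is then within $2\rho$ of $p(t_{j+1})$.

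Note also that distinct doors are at least $8\rho$ apart. Any point is thus within $3\rho$ of at most one door.

\textit{Step 3 (part iii):} Let $c_k$ be the first column with no door within $3\rho$ of $p(t_k)$. It exists because $M\ge2$. The robot travels at most $\rho$ per period, so Step 2 excludes any crossing. For a deterministic controller, the resulting sequence is determined in advance.

\textit{Step 4 (part ii):} We average over random schedules, as in Yao's principle \cite{yao}. Let $\theta=\lfloor\rho/(w^{\max}\Delta t)\rfloor\Delta t$, so that $\rho/2<w^{\max}\theta\le\rho$. Divide time into blocks of duration $\theta$, numbered from $1$. In each block, use one column drawn independently and uniformly. Call a block \emph{lucky} if a door of its column is within $3\rho$ of the robot at the start of the block. Given the past, this has probability at most $1/M$.

By Step 2, each wall crossed makes some block lucky, and that block starts no later than the crossing. Different walls give different blocks. Let $\Lambda$ be the index of the $(M-1)$th lucky block, with $\Lambda=\infty$ if there is none. The robot needs time at least $(\Lambda-1)\theta$ to come within $\rho$ of $p^g$. If $\Lambda<\infty$ almost surely, then
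\[
M-1=\sum_{j\ge1}\Prob(\Lambda\ge j,\ \text{block $j$ is lucky})\le\frac{\E[\Lambda]}{M}.
\]
Otherwise $\E[\Lambda]=\infty$. In both cases the expected time is at least
\[
(M^2-M-1)\,\theta\ge\frac{M^2\rho}{8w^{\max}}>\frac{|\W|}{500\,\bar\rho\,w^{\max}},
\]
where we used $|\W|=144M^2\rho^2$ and $\rho=2\bar\rho/5$. This is an average over sequences that are independent of the controller's draws. Some fixed sequence therefore satisfies the bound in ii).

\end{document}
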